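# Collapse to a pure delay in fixed-rate natural gradient blind deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the long-run behavior of natural gradient learning on the Lie group of causal FIR filters, with a small fixed learning rate $\eta$, bounded sources and a gain control. Consider one channel with a nonvanishing lag-one statistic, and a source whose support contains a neighborhood of zero. We prove that no steady state exists in the group. From every initial filter, the exact solution included, the demixing filter almost surely degenerates to a pure delay, and the output returns to the unequalized sensor signal. The interference index computed in the group nevertheless vanishes at rate $1/t^2$. For the cubic activation function and sharply resonant two-pole channels, at all but finitely many resonance frequencies, a run started from the identity collapses without approaching the solution, with probability tending to one as $\eta\to0$. For several channels whose lag-one matrices are close to a nonzero scalar, under the same support condition, each compact set of filters is abandoned for good once $\eta$ is small enough.

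*Keywords:* Blind deconvolution; Natural gradient; FIR manifold; Lie group; On-line learning; Transience

## 1. Introduction

Blind equalizers are commonly operated with a fixed learning rate, so that they can follow changes of the channel. It therefore matters whether an algorithm keeps the solution that it has found. The natural gradient approach to blind deconvolution was developed for filters of infinite length by Amari et al. [3]. Zhang et al. [14] made the causal FIR filters into a Lie group by truncating products, and derived a learning algorithm on this group with local stability conditions in the manner of [2]. In [13] they computed its steady-state error covariance and extended Amari's superefficiency [1] to it. That analysis is local. It presumes that the filter keeps fluctuating around the true solution, as does the analysis of other blind equalizers in [11].

The closest work on the effect of truncation is that of Douglas et al. [7]. They showed that truncation and windowing can bias the steady-state solution of a natural gradient algorithm, and proposed modified updates. Frater et al. [8] studied noise-driven escapes of blind equalizers from local minima, and Sethares et al. [12] studied the drift of LMS filters under insufficient excitation. To our knowledge, it has not been asked whether learning on the FIR Lie group has a steady state at all, or where the filter goes if it has none.

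The present paper answers this question for one channel, and partly for several. Throughout, the sources are bounded, the learning rate is small and the overall gain is controlled. The group has a boundary that contains the pure delays $Az^{-N}$, and truncation makes them attracting.

First, we treat one channel, under a support condition on the source and a lag-one condition that for the cubic activation function reads $E[x(k)^3x(k-1)]\neq0$. Almost every run then tends to the pure delays, with an explicit asymptotic form (Theorem 1). We then show that this need not wait for a rare fluctuation. For the cubic activation function and suitable resonant channels that the filter can invert exactly, it is the typical outcome of the standard initialization (Theorem 2). Finally, for a class of multichannel systems, we prove that collapse has positive probability and that the expected total time spent in a given compact set is at most $e^{C/\eta}$ (Theorem 3).

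The probabilistic tools are classical. We use averaging [10], the combination of attainability with a trapping estimate [4], and limits of empirical measures [5]. The last are used much as in extinction theorems for population models [9].

**Nomenclature**

| | |
|---|---|
| $\zeta=z^{-1}$ | unit delay |
| $H(\zeta)$, $W(\zeta)$ | mixing and demixing filters |
| $W^t$, $W^t_p$ | demixing filter at time $t$, and its $p$th coefficient |
| $\mathscr M(N)$, $*$ | FIR manifold and its Lie multiplication |
| $F_p$, $\bar F_p$ | coefficient of the estimating function, and its mean |
| $\mathscr S$ | filters allowed by the gain control |
| $\mathscr A$, $M(A)$ | balanced gains, and their lag-one matrices |
| $(N)_j$ | $N!/(N-j)!$ |

## 2. Problem formulation

The sensor signal is $x(k)=\sum_{p\ge0}H_ps(k-p)\in\mathbf R^n$. We assume the following.

- **(A1)** The sources $s_i(k)$ are mutually independent, i.i.d. in $k$ and bounded, with zero mean and positive variance.
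- **(A2)** $\sum_p\|H_p\|<\infty$, $\det H_0\ne0$, and $H(\zeta)=\sum_pH_p\zeta^p$ is nonsingular for $|\zeta|=1$.
- **(A3)** The activation function $\varphi$, applied componentwise, is continuous, $y\varphi(y)>0$ for $y\ne0$, and $\liminf_{|y|\to\infty}|\varphi(y)|>0$.

Here $\|\cdot\|$ is the Frobenius norm. The functions $y^3$ and $\tanh y$ satisfy (A3). Theorems 1 and 3 need one more condition, which uniform sources satisfy.

- **(A4)** The support of each source contains a neighborhood of $0$.

### 2.1. Learning algorithm

Fix $N\ge1$. For filters $W=\sum_{p=0}^NW_p\zeta^p$, let $B*W=[BW]_N$, where $[\,\cdot\,]_N$ deletes the terms of degree above $N$. The filters with $\det W_0\neq0$ form the Lie group $\mathscr M(N)$. Put $y_W(k)=\sum_pW_px(k-p)$ and

$$F_p(W;k)=\varphi(y_W(k))\,y_W(k-p)^{\rm T}-\delta_{p0}I,\qquad F=\sum_{p=0}^NF_p\zeta^p. \tag{1}$$

The algorithm of [13, Eq. (80)] replaces $W^t$ by

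$$V^t=W^t-\eta\,F(W^t;t)*W^t. \tag{2}$$

A bar denotes the stationary mean at fixed $W$, as in $\bar F_p(W)=E[F_p(W;k)]$.

### 2.2. Gain control

Natural gradient iterations can diverge in scale, and are often rescaled for this reason; see [6]. We remove that separate effect as follows. Identify $W$ with the matrix $[W_0,\dots,W_N]$. Fix $0<a_-<1<a_+$, and let $\mathscr S$ be the compact set of filters whose singular values lie in $[a_-,a_+]$. We set

$$W^{t+1}=\begin{cases}V^t&\text{if all singular values of }V^t\text{ lie in }(a_-,a_+),\\ (V^tV^{t\,\rm T})^{-1/2}V^t&\text{if }V^t\notin\mathscr S.\end{cases} \tag{3}$$

In the remaining borderline case either choice is allowed. A rescaling is a left multiplication by a constant matrix, so it does not change the ratios $W_q^{-1}W_p$.

Let $\rho(y)=\int_0^y\varphi$ and

$$\mathscr L(W)=E\sum_i\rho(y_{W,i}(k))-\tfrac12\log\det(WW^{\rm T}). \tag{4}$$

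By (A1)–(A3), the first term is at least $\|W\|/C-C$ for some $C$. Hence $\mathscr L$ is a $C^1$ function with compact sublevel sets on the matrices of full rank. We take $a_-$ so small and $a_+$ so large that a rescaling never increases $\mathscr L$.

A *run* is a process $W^t\in\mathscr S$ obeying (2) and (3), together with a filtration $\mathscr F_t$ such that $W^t$ and $s(k)$, $k<t$, are $\mathscr F_t$-measurable and $s(t)$ is independent of $\mathscr F_t$. All our estimates hold conditionally on $\mathscr F_0$, uniformly in the past source values. They may therefore be restarted at any stopping time.

The letter $C$ denotes positive constants independent of $\eta$ and of the run. Since $\|V^t-W^t\|\le C\eta$, there are at most $1+C\eta u$ rescalings in any $u$ consecutive steps. For small $\eta$ the matrix $I-\eta F_0$ is invertible, so a run started in $\mathscr M(N)$ stays there.

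### 2.3. Pure delays

We call the filters $A\zeta^N\in\mathscr S$ *delays*. A run *collapses* if $W_N^t$ is invertible for all large $t$ and

$$(W^t_N)^{-1}W^t_{N-j}=O(t^{-j}),\qquad j=1,\dots,N. \tag{5}$$

Its output is then $W_N^tx(t-N)+O(1/t)$, so no deconvolution takes place. The behavior near the delays is governed by the balanced gains and their lag-one matrices,

$$\mathscr A=\{A:E[\varphi(Ax(k))(Ax(k))^{\rm T}]=I\}, \tag{6}$$

$$M(A)=A^{-1}E[\varphi(Ax(k))(Ax(k-1))^{\rm T}]A. \tag{7}$$

## 3. Geometrical structures near the boundary

### 3.1. One channel

Let $n=1$. For $0\le d\le N$, let $\mathscr S_d$ consist of the filters in $\mathscr S$ whose first nonzero coefficient is $W_{N-d}$. Then $\mathscr S_N=\mathscr S\cap\mathscr M(N)$, and $\mathscr S_0$ is the set of delays. For small $\eta$, each $\mathscr S_d$ is invariant under learning. Define coordinates $c_1,\dots,c_d$ on it by

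$$W=W_{N-d}\,\zeta^{N-d}\Big[\exp\sum_{p=1}^dc_p\zeta^p\Big]_d .$$

Rescaling does not affect them. Taking the logarithm of $1-\eta F$ gives, uniformly,

$$c_p(t+1)=c_p(t)-\eta F_p(W^t;t)+O(\eta^2). \tag{8}$$

The coefficient of $\zeta^j$ in the exponential is $c_1^j/j!$ plus a polynomial of total degree below $j$. Thus, for fixed $B$, the conditions $|c_1|\ge1$ and $\max_p|c_p|\le B|c_1|$ imply

$$\frac{W_{N-d+j}}{W_{N-d}}=\frac{c_1^j}{j!}\big(1+O(1/|c_1|)\big),\qquad 0\le j\le d. \tag{9}$$

In particular, a filter far out in such a cone is close to a delay.

### 3.2. Several channels

For general $n$, the normalized filter $U=W_0^{-1}W$ is updated by

$$U\mapsto\Big(I-\eta\sum_{p\ge1}W_0^{-1}(I-\eta F_0)^{-1}F_pW_0\,\zeta^p\Big)*U. \tag{10}$$

Near the delays we use $Z_j=W_N^{-1}W_{N-j}$ instead, with $Z_j=0$ for $j>N$. Put $K_p=W_N^{-1}(I-\eta F_0)^{-1}F_pW_N$. By (2),

$$V_{N-j}=(I-\eta F_0)W_N\Big(Z_j-\eta\sum_{p\ge1}K_pZ_{j+p}\Big),$$

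and so one step maps

$$Z_j\mapsto\Big(I-\eta\sum_{p\ge1}K_pZ_p\Big)^{-1}\Big(Z_j-\eta\sum_{p\ge1}K_pZ_{j+p}\Big). \tag{11}$$

## 4. Basic estimates for on-line learning

In this section $n$ is arbitrary. The first lemma replaces samples by means.

**Lemma 1.** *Let $f(W;k)$ be a continuous real function of $W\in\mathscr S$ and $x(k),\dots,x(k-2N)$, and let $\varepsilon>0$. There is $C$ such that, for all small $\eta$ and all $\lambda\ge0$, with probability at least $1-Ce^{-\lambda/C}$,*

$$\Big|\sum_{k<u}\big(f(W^k;k)-\bar f(W^k)\big)\Big|\le\varepsilon u+\lambda\quad\text{for all }u\ge0.$$

The proof is given in Appendix A. The next lemma expresses that, near the delays, the last coefficient spends most of its time close to $\mathscr A$.

**Lemma 2.** *Let $q$ be continuous on $\mathscr S$ and negative at each delay $A\zeta^N$ with $A\in\mathscr A$. There are an open neighborhood $\mathscr D$ of the delays in $\mathscr S$ and a constant $C$ such that, for all small $\eta$ and all $\lambda\geq0$, with probability at least $1-Ce^{-\lambda/C}$,*

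$$\sum_{k<u}q(W^k)\le C\big(\eta^{-1}+\lambda+\nu(u)\big)\quad\text{for all }u\ge0,$$

*where $\nu(u)=\#\{k<u:W^k\notin\mathscr D\}$.*

**Proof.** Put $\ell(W;k)=\langle\nabla\mathscr L(W),F(W;k)*W\rangle$. Rescaling does not increase $\mathscr L$, so

$$\mathscr L(W^{k+1})\le\mathscr L(W^k)-\eta\,\ell(W^k;k)+o(\eta)$$

uniformly. Since $\mathscr L$ is bounded on $\mathscr S$, for any $\varepsilon>0$ and small $\eta$ we have

$$\sum_{k<u}\ell(W^k;k)\le C/\eta+\varepsilon u. \tag{12}$$

At $W=A\zeta^N$ we have $F*W=F_0A\zeta^N$. The derivative of $\mathscr L$ in the direction $XA\zeta^N$ is $\langle\bar F_0,X\rangle$. Hence $\bar\ell=\|\bar F_0\|^2$ on the delays, and it vanishes there exactly when $A\in\mathscr A$.

By compactness there is $\Lambda>0$ with $q<\Lambda\bar\ell$ on all delays. Thus $q\le \Lambda(\bar\ell-2\varepsilon)$ on some neighborhood $\mathscr D$, for some $\varepsilon>0$. It follows that

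$$\sum_{k<u}q(W^k)\le \Lambda\sum_{k<u}\bar\ell(W^k)-2\Lambda\varepsilon u+C\nu(u).$$

Lemma 1 for $\ell$ and (12) finish the proof. □

We now show that the sources can push the filter in a prescribed scalar direction.

**Lemma 3.** *Assume (A4), and let $\varsigma=\pm1$. Let $\mathscr K'\subset\mathscr S$ be compact, with $\det W(\zeta)\not\equiv0$ for all $W\in\mathscr K'$. There is $\Gamma>0$ such that, for every $\varepsilon>0$, there are $T$ and $\pi_0>0$ with the following property. To each $W\in\mathscr K'$ corresponds a frequency $\omega$ with $\varsigma\cos\omega\ge\frac12$ for which the event*

$$\Big\|\frac1T\sum_{k=t}^{t+T-1}F_p(W;k)-\Gamma\cos(p\omega)I\Big\|\le\varepsilon,\qquad p=1,\dots,N, \tag{13}$$

*has probability at least $\pi_0$ given $\mathscr F_t$.*

**Proof.** Fix $nN+1$ distinct frequencies in $(0,\pi)$ that are irrational multiples of $\pi$ and satisfy $\varsigma\cos\omega\ge\frac12$. Given $W$, take the first one that maximizes $|\det W(e^{-{\rm i}\omega})|$. The determinant has degree at most $nN$, so this maximum is bounded below on $\mathscr K'$. Hence $G=W(e^{-{\rm i}\omega})H(e^{-{\rm i}\omega})$ has a uniformly bounded inverse.

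Divide the block into $n$ equal parts. On the $j$th part prescribe

$$s(k)=\beta\,{\rm Re}\big(G^{-1}\mathbf e_j\,e^{{\rm i}\omega k}\big),$$

where $\mathbf e_j$ is the $j$th unit vector. For a small $\beta>0$ independent of $W$, these values lie in a closed cube inside the support of $s$. The output on this part is $\beta\cos(\omega k)\mathbf e_j$, plus a transient that by (A2) decays uniformly with the distance from the start of the part.

By equidistribution, the average of $\varphi(\beta\cos\omega k)\,\beta\cos\omega(k-p)$ over a long interval tends to $n\Gamma\cos p\omega$, uniformly in the position of the interval, where

$$n\Gamma=\frac1{2\pi}\int_0^{2\pi}\varphi(\beta\cos v)\,\beta\cos v\,{\rm d}v>0 .$$

Since $\varphi(0)=0$, the prescribed sources satisfy (13) with $\varepsilon/2$ when $T$ is large. By uniform continuity, (13) holds for all source values within a fixed distance of the prescribed ones. The probability of this is bounded below, because the cube is a compact subset of the support. □

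We call a block *successful* if (13) holds with $W$ equal to the filter at its start. In a block without rescaling, the filter moves by $O(\eta T)$. If such a block is successful and $\eta$ is small, then (13) holds for the actual terms $F_p(W^k;k)$ with $2\varepsilon$ in place of $\varepsilon$.

## 5. Collapse in single-channel learning

In this section $n=1$. We assume (A1)–(A4), and that for some sign $\varsigma$,

$$\varsigma M(A)>0\quad\text{for all }A\in\mathscr A. \tag{14}$$

If $\varphi$ is odd and increasing, then $\mathscr A=\{\pm A_*\}$, and (14) is the single condition $M(A_*)\neq0$. For $\varphi(y)=y^3$ it is $E[x(k)^3x(k-1)]\ne0$.

Choose $m>0$ such that $q=3m-\varsigma\bar F_1$ satisfies the hypothesis of Lemma 2, and let $\mathscr D$ be the resulting neighborhood. On $\mathscr S_d$, $d\ge1$, put $\gamma=-\varsigma c_1$. Combine (8), Lemma 2, and Lemma 1 for $F_1$ with $\varepsilon=m$. For small $\eta$, with probability at least $1-Ce^{-\lambda/C}$, we obtain

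$$\gamma(u)\ge\gamma(0)+m\eta u-C\big(1+\eta\lambda+\eta\nu(u)\big)\quad\text{for all }u. \tag{15}$$

Let $\mathscr S_d(R)=\{W\in\mathscr S_d:\max_p|c_p|\le R\}$.

**Lemma 4.** *There is $\eta_0>0$, independent of $R$, such that for $\eta\le\eta_0$ and $1\le d\le N$, every run spends an expected total time of at most $e^{C(R)/\eta}$ in $\mathscr S_d(R)$.*

**Proof.** Suppose $W^0\in\mathscr S_d(R)$. Apply Lemma 3 with $\mathscr K'=\mathscr S$ and $\varepsilon=\Gamma/8$. Let $u_1$ be the first multiple of $T$ with $\eta u_1\ge\Theta$, where $\Theta=\Theta(R)$ is chosen below. With probability at least $\pi_0^{u_1/T}$, all blocks before $u_1$ are successful. In that case (8) and the bound on the number of rescalings give, for small $\eta$,

$$\gamma(u_1)-\gamma(0)\ge\tfrac14\Gamma\eta u_1-C\eta^2u_1-C\eta T(1+C\eta u_1)\ge\tfrac15\Gamma\eta u_1-1 .$$

Restart (15) at time $u_1$ with $\lambda=1/\eta$. It holds with conditional probability at least $\frac12$.

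Assume that both events occur, and let $t\ge u_1$ be such that $W^k\in\mathscr D$ for $u_1\le k<t$. With $m'=\min(m,\Gamma/5)$ and a constant $C_1$ independent of $R$,

$$\gamma(t)\ge m'\eta t-R-C_1,\qquad |c_p(t)|\le R+C_1\eta t .$$

For large $\Theta$ these inequalities give $\gamma(t)\ge m'\eta t/2>R$ and $|c_p(t)|\le(4C_1/m')\gamma(t)$. After a further increase of $\Theta$, (9) gives $W^t\in\mathscr D$. By induction this holds for all $t\ge u_1$. None of the restrictions on $\eta$ involved $R$.

Thus, after any visit to $\mathscr S_d(R)$, with conditional probability at least $\frac12\pi_0^{u_1/T}$ there is no visit $u_1$ or more steps later. Apply this at the first visit, then at the first visit at least $u_1$ steps later, and so on. The expected number of visits is at most $2u_1\pi_0^{-u_1/T}\le e^{C(R)/\eta}$. □

**Theorem 1.** *Let $n=1$, and assume (A1)–(A4) and (14). There is $\eta_0>0$ such that the following hold for every $\eta\le\eta_0$ and every run started in $\mathscr M(N)$.*

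(i) *The run collapses almost surely. More precisely, $c_1(t)=W_1^t/W_0^t$ almost surely satisfies $m\eta t/2\le-\varsigma c_1(t)\le C\eta t$ for all large $t$, and*

$$\frac{W^t_{N-j}}{W^t_N}=\frac{(N)_j}{c_1(t)^{j}}\big(1+O(1/t)\big),\qquad j=1,\dots,N. \tag{16}$$

(ii) *The expected total time in a compact set $\mathscr K\subset\mathscr M(N)$ is at most $e^{C(\mathscr K)/\eta}$. In particular, there is no stationary run in $\mathscr M(N)$.*

**Proof.** Part (ii) is Lemma 4 with $d=N$. Note that a stationary run spends infinite expected time in any set of positive probability.

For (i), we first show that $\nu(u)/u\to0$ almost surely. Let $\Omega$ be the space of sequences $\big(W^t,(s(k))_{k<t}\big)_{t\ge0}$ that obey (2) and (3), with source values in the support. Because both choices are allowed in the borderline case, $\Omega$ is compact in the product topology. Consider the empirical measures of the first $u$ time shifts of the given run. Their limit points are shift invariant.

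Let $f$ be a continuous function of the coordinates up to time $j$, and let $f_k$ be its value on the run shifted by $k$. For continuous $g$, the variables $f_k\cdot\big(g(s(k+j))-E[g(s)]\big)$ are bounded martingale differences. Their averages tend to zero almost surely, simultaneously for all $j$ and for countable dense families of $f$ and $g$. So, almost surely, under every limit point each new source value has the source law and is independent of the past. Every limit point is therefore the law of a stationary run.

By Lemma 4, a stationary run gives probability zero to $\mathscr S_d(R)$ for all $d\geq1$ and all $R$. It is thus carried by the delays. Since $\mathscr D$ is an open neighborhood of the delays, $\nu(u)/u\to0$.

Almost surely (15) holds for some finite $\lambda$, and hence $\liminf\gamma(t)/(\eta t)\ge m$. By (8), $|c_p(t)|\le|c_p(0)|+C\eta t$ for all $p$. Now (9) gives (16). □

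In [13], recovery is judged by the group product $W*H$. For a scalar filter $G$, let

$${\rm ISI}(G)=\frac{\sum_pG_p^2}{\max_pG_p^2}-1 .$$

For $n=1$, the performance index of [13, Eq. (88)] equals $2\,{\rm ISI}(W*H)$. This index records the collapse as a perfect recovery.

**Corollary 1.** *Under the conditions of Theorem 1, almost surely*

$${\rm ISI}(W^t*H)=O(1/t^2),\qquad\text{whereas}\qquad{\rm ISI}(W^tH)\to{\rm ISI}(H)>0 .$$

**Proof.** By (16), $W^tH/W^t_N=\zeta^NH+O(1/t)$ in $\ell^2$. Its truncation is $H_0\zeta^N+O(1/t)$. Finally, ${\rm ISI}(H)=0$ would make $x$ i.i.d. with zero mean, so that $M(A)=0$, contrary to (14). □

## 6. Collapse from the identity filter

The proof of Theorem 1 uses unlikely source sequences to leave the solution. We now show that collapse can also be the typical outcome from the start. Let $n=1$, $N\ge2$, $\varphi(y)=y^3$, and

$$H(\zeta)=\frac1{1-2r\cos\omega\,\zeta+r^2\zeta^2},\qquad 0<r<1,\quad0<\omega<\pi. \tag{17}$$

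This channel is minimum-phase, and its exact inverse belongs to $\mathscr M(N)$. For $r$ near $1$, learning approximately follows the one-parameter subgroup

$$P_\theta(\zeta)=\Big[\exp\Big(-\theta\sum_{p=1}^N\cos(p\omega)\zeta^p\Big)\Big]_N .$$

The next lemma says that this subgroup misses every filter that cancels the resonance.

**Lemma 5.** *Let $N\ge2$. For all but finitely many $\omega\in(0,\pi)$, we have $P_\theta(e^{{\rm i}\omega})\ne0$ for all real $\theta$.*

**Proof.** Put $\xi=\cos\omega$. The remainder of $P_\theta$ modulo $1-2\xi\zeta+\zeta^2$ is $\alpha_0+\alpha_1\zeta$, where $\alpha_0,\alpha_1$ are polynomials in $(\theta,\xi)$ of degree at most $N$ in $\theta$. For real $\theta$, $P_\theta(e^{{\rm i}\omega})=0$ forces $\alpha_0=\alpha_1=0$. Their resultant in $\theta$ is a polynomial in $\xi$, so it suffices to show that it is nonzero at $\xi=1$.

At $\xi=1$, the coefficient of $\theta^N$ in the remainder is $(-1)^N(N\zeta-N+1)/N!$. Both polynomials therefore have degree exactly $N$. A common root would give $P_\theta(1)=P_\theta'(1)=0$.

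The Laguerre polynomials satisfy $\sum_jL_j(\theta)\zeta^j=(1-\zeta)^{-1}e^{-\theta\zeta/(1-\zeta)}$. Hence the partial sums of the coefficients of $P_\theta$ are $L_0(\theta),\dots,L_N(\theta)$, and

$$P_\theta(1)=L_N(\theta),\qquad P'_\theta(1)=NL_N(\theta)-\sum_{j<N}L_j(\theta)=NL_N(\theta)+L_N'(\theta).$$

The zeros of $L_N$ are simple, so there is no common root. □

For $N=2$ the exceptional frequencies are $\pi/4$ and $3\pi/4$.

**Theorem 2.** *Let $n=1$, $N\ge2$ and $\varphi(y)=y^3$, and let the source satisfy (A1). For all but finitely many $\omega\in(0,\pi)$ there are $\kappa>0$ and $r_0<1$ with the following property. For each channel (17) with $r>r_0$ there is $C$ such that, for all small $\eta$, with probability at least $1-Ce^{-1/(C\eta)}$, a run started at $W^0=1$ collapses and satisfies*

$$|W^t(e^{{\rm i}\omega})|\ge\kappa\|W^t\|\quad\text{for all }t\ge0. \tag{18}$$

The exact inverse has $|W(e^{{\rm i}\omega})|/\|W\|=O(1-r)$. So, for $r$ near $1$, such a run never comes close to any nonzero multiple of it. Binary sources are allowed here.

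**Proof.** Take $\omega\neq\pi/2$ as in Lemma 5. Put $\theta=-c_1/\cos\omega$ and $e_p=c_p+\theta\cos p\omega$. For $0<\varepsilon\le1$, consider

$$\mathscr T=\{W\in\mathscr S_N:\ \theta>-\varepsilon,\ \ \varepsilon\theta\pm e_p>-\varepsilon\ \text{ for all }p\}.$$

We claim that, for small $\varepsilon$, some $\kappa>0$ satisfies $|W(e^{{\rm i}\omega})|\ge\kappa\|W\|$ on $\mathscr T$. For $\theta$ above a threshold independent of $\varepsilon$, this follows from (9). Below the threshold it follows from Lemma 5 by continuity. Fix such $\varepsilon$ and $\kappa$. They do not depend on $r$.

Let $G=WH$ and $R_p=E[y_W(k)y_W(k-p)]$, and let $\kappa_4$ be the fourth cumulant of the source. For $p\ge1$,

$$\bar F_p(W)=3R_0R_p+\kappa_4\sum_jG_{j+p}^3G_j .$$

As $r\to1$, the total mass of $|H|^2$ on the unit circle diverges and concentrates at $e^{\pm {\rm i}\omega}$. Hence $R_0\to\infty$ and $R_p/R_0\to\cos p\omega$, uniformly on $\mathscr T$. The coefficients $H_j=r^j\sin((j+1)\omega)/\sin\omega$ stay bounded, so the cumulant term is $O(R_0)$. Therefore $\bar F_p/(3R_0^2)\to\cos p\omega$ uniformly on $\mathscr T$.

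Fix $r$ close to $1$. Then $Q=\bar F_1/\cos\omega$ has a positive lower bound on $\mathscr T$, and $|\bar F_p-Q\cos p\omega|\le\varepsilon Q/2$ there. By (8), each of $\theta$ and $\varepsilon\theta\pm e_p$ has increments of the form $\eta f(W^k;k)+O(\eta^2)$, where $\bar f\ge\varepsilon Q/2\ge3m_1$ on $\mathscr T$ for some $m_1>0$. All of these quantities start at zero.

Apply Lemma 1 to each $f$, with tolerance $m_1$ and $\lambda=\varepsilon/(2\eta)$. With the stated probability, each quantity is at least $m_1\eta t-\varepsilon/2$ at every time $t$ before which the run has stayed in $\mathscr T$. By induction the run never leaves $\mathscr T$, which gives (18). Moreover $\theta$ grows linearly, so (9) gives (5). □

## 7. Collapse in multichannel learning

For $n\ge2$ the group is not commutative, and we work with (10) and (11). We assume that, for some real $\mu\ne0$,

$$\|M(A)-\mu I\|\le\delta|\mu|\quad\text{for all }A\in\mathscr A, \tag{19}$$

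where $\delta=\delta(n,N)>0$ is defined as follows.

For a tuple $Y=(Y_1,\dots,Y_N)$ of $n\times n$ matrices, with $Y_{N+1}=0$, put

$$B_j(Y)=Y_1Y_j-Y_{j+1},\qquad\Psi_j(Y)=jY_j-B_j(Y).$$

The field $\Psi$ vanishes at $Y^*_j=(N)_jI$. Its linearization there acts on each matrix entry by

$$e_j\mapsto(j-N)e_j-(N)_je_1+e_{j+1}.$$

An eigenvector with eigenvalue $\sigma$ can be normalized by $e_1=1$, and then $e_{j+1}=(\sigma+N-j)e_j+(N)_j$. The condition $e_{N+1}=0$ becomes

$$0=\sum_{l=0}^N\frac{N!}{l!}\,\sigma(\sigma+1)\cdots(\sigma+l-1)=(\sigma+1)\cdots(\sigma+N).$$

All eigenvalues are negative. So there are a Euclidean norm $|\cdot|$ and constants $\alpha,\varepsilon_0>0$, depending only on $n$ and $N$, such that

$$\langle Y-Y^*,\Psi(Y)\rangle\le-\alpha|Y-Y^*|^2\quad\text{for }|Y-Y^*|\le2\varepsilon_0. \tag{20}$$

Choose $\delta$ so that $|(XB_j(Y))_j|\le\alpha\varepsilon_0/4$ on this ball whenever $\|X\|\le3\delta$.

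**Lemma 6.** *Assume (A1)–(A3) and (19). Put $\tau_t=\tau_0+\eta t$ and $Y^t_j=(-\mu\tau_t)^jZ_j^t$. For each sufficiently large $\tau_0$ and all small $\eta$, a run with $|Y^0-Y^*|\le\varepsilon_0$ satisfies $|Y^t-Y^*|\le2\varepsilon_0$ for all $t$ with probability at least $\frac12$.*

**Proof.** While $|Y-Y^*|\le2\varepsilon_0$, we have $Z_j=O(\tau^{-j})$, and the filter is within $O(1/\tau_0)$ of a delay. Expanding (11) gives

$$Y_j^{t+1}=Y_j^t+\frac\eta{\tau_t}\Big[\Psi_j(Y^t)-(\mu^{-1}K_1-I)B_j(Y^t)\Big]+O(\eta/\tau_t^2). \tag{21}$$

Fix a small $h>0$. Divide time into epochs, where an epoch that starts at clock value $\tau$ has $u=\lceil h\tau/\eta\rceil$ steps. Then $h'=\eta u/\tau\in[h,2h]$ for small $\eta$. Suppose that $|Y-Y^*|\le\varepsilon_0$ at the start of an epoch. By (21), $Y$ moves by $O(h)$ during the epoch, so it stays in the larger ball.

Let $f(W;k)$ be $W_N^{-1}F_1(W;k)W_N$ multiplied by a continuous cutoff that equals $1$ near the delays and vanishes near singular $W_N$. Then $K_1=f+O(\eta)$ during the epoch, and $\bar f(A\zeta^N)=M(A)$. By (19), Lemma 2 applies to $q=\|\bar f-\mu I\|-2\delta|\mu|$. For large $\tau_0$ we have $\nu=0$ throughout the epoch.

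Apply Lemma 2, and Lemma 1 for the entries of $f$ with a small tolerance, from the start of the epoch with $\lambda=\varepsilon u$. For small $\varepsilon$, large $\tau_0$ and small $\eta$, we get

$$\Big\|\frac1u\sum_{\rm epoch}K_1-\mu I\Big\|\le\tfrac52\delta|\mu|+C\Big(\frac1{h\tau_0}+\varepsilon+\eta\Big)\le3\delta|\mu|, \tag{22}$$

except with conditional probability at most $Ce^{-\varepsilon u/C}$.

Now sum (21) over the epoch. Freezing $Y$ and $\tau$ at their initial values costs $O(h^2)$. By (20), (22) and the choice of $\delta$, the distance from $Y^*$ at the end of the epoch is at most

$$(1-\alpha h')\varepsilon_0+\tfrac14\alpha h'\varepsilon_0+O(h^2+h/\tau_0).$$

This is at most $\varepsilon_0$ if $h$ is chosen small and then $\tau_0$ large. The argument can thus be repeated in the next epoch. Epoch number $i\geq0$ has at least $h\tau_0(1+h)^i/\eta$ steps, so the exceptional probabilities sum to at most $\frac12$ for small $\eta$. □

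**Theorem 3.** *Let $n\geq2$, and assume (A1)–(A4) and (19). For every compact $\mathscr K\subset\mathscr S\cap\mathscr M(N)$ there are $\eta_0$ and $C$ such that, for $\eta\le\eta_0$:*

(i) *a run started in $\mathscr K$ collapses with probability at least $e^{-C/\eta}$;*

(ii) *every run spends an expected total time of at most $e^{C/\eta}$ in $\mathscr K$. In particular, it almost surely visits $\mathscr K$ only finitely often.*

**Proof.** We steer a run from $W^0\in\mathscr K$ into the region of Lemma 6. Let $U^0$ be the normalized initial filter, and for $b\in\mathbf R^N$ put

$$U[b]=\Big[\exp\sum_{p=1}^Nb_p\zeta^p\Big]_N*U^0 .$$

If $\max_p|b_p|\le2|b_1|$ and $|b_1|$ is large, then, as in (9),

$$U[b]_j=\frac{b_1^j}{j!}\big(I+O(1/|b_1|)\big)$$

uniformly over $\mathscr K$. When $|b_1+\mu\tau_0|\le1$, the tuple $Y$ of $U[b]$ at clock value $\tau_0$ is therefore $Y^*+O(1/\tau_0)$.

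Fix $\tau_0$ so large that this error is below $\varepsilon_0/2$ and Lemma 6 applies. We also require that the filters trapped by Lemma 6 lie outside $\mathscr K$. This is possible because they have $W_0=W_NZ_N=O(\tau_0^{-N})$.

Let $\mathscr K'$ consist of the $W\in\mathscr S\cap\mathscr M(N)$ whose normalized filter is within distance $1$ of some $U[b]$ with $W^0\in\mathscr K$ and $\max_p|b_p|\le3|\mu|\tau_0$. On this set $I\preceq UU^{\rm T}\preceq CI$. Since $W=W_0U\in\mathscr S$, both $W_0$ and $W_0^{-1}$ are bounded. Thus $\mathscr K'$ is a compact subset of $\mathscr M(N)$.

Apply Lemma 3 to $\mathscr K'$ with $\varsigma={\rm sign}\,\mu$. Start with $b=0$. In each block subtract $\eta T\Gamma\cos p\omega$ from $b_p$, where $\omega$ is the frequency of that block. Stop when $|b_1|\ge|\mu|\tau_0$. This takes $O(1/\eta)$ steps. Throughout, $b_1$ has the sign of $-\mu$ and $\max_p|b_p|\le2|b_1|$.

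Scalar matrices are unaffected by the conjugation in (10). So, for small $\eta$, a successful block that starts in $\mathscr K'$ and contains no rescaling maps $U$ to

$$\Big(1-\eta T\Gamma\sum_{p=1}^N\cos(p\omega)\zeta^p\Big)*U+O(\eta T\varepsilon).$$

The filter $U[b]$ obeys the same recursion with error $O(\eta^2T^2)$. Only $O(1)$ blocks contain a rescaling, and each contributes an error $O(\eta T)$. As long as all blocks are successful, the discrete Gronwall inequality gives

$$\|U-U[b]\|\le C(\varepsilon+\eta T),$$

with $C$ independent of $\varepsilon$ and $T$. Choose $\varepsilon$ small, and then $\eta$ small. By induction every block starts in $\mathscr K'$, and the last one ends with $|Y-Y^*|\le\varepsilon_0$.

All blocks are successful with probability at least $\pi_0^{C/\eta}$. With conditional probability at least $\frac12$, Lemma 6 then keeps $Y^t$ bounded, which gives (5), and keeps the run outside $\mathscr K$ forever. This proves (i). Part (ii) follows by the stopping time argument that ends the proof of Lemma 4. □

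**Example 1.** Let $\varphi(y)=y^3$ and $H(\zeta)=\tilde H(\zeta)/(1-r\zeta)$, where $\tilde H$ is any filter satisfying (A2). Then (19) holds with $\mu=1$ for all $r<1$ close enough to $1$.

To see this, multiply $x$ by $\sqrt{1-r}$, which does not change the set of matrices $M(A)$, $A\in\mathscr A$. The covariance of $x(k)$ is then bounded above and below uniformly in $r$, while that of $x(k)-x(k-1)$ is $O(1-r)$. By (A1), the $L^4$ and $L^2$ norms of linear combinations of the sources are comparable.

For $A\in\mathscr A$ and $y=Ax$ we have $E[y_i^4]=1$, so $A$ is bounded. Also $A^{-\rm T}=E[\varphi(y)x^{\rm T}]$ is bounded, by Hölder's inequality. The same inequality gives

$$M(A)-I=A^{-1}E\big[\varphi(y(k))(x(k-1)-x(k))^{\rm T}\big]A^{\rm T}A=O(\sqrt{1-r}).$$

## 8. Role of truncation

The estimating function (1) comes from the relation ${\rm d}y={\rm d}X(\zeta)\,y$ for ${\rm d}W={\rm d}X*W$; see [13, Eq. (18)]. This relation disregards the terms that the Lie multiplication deletes. The exact variation is ${\rm d}y=\sum_p{\rm d}X_p\,y_{\zeta^p*W}$. Hence the gradient with respect to $X$ of the cost

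$$J(W)=E\sum_i\rho(y_{W,i}(k))-\log|\det W_0|$$

is the mean of

$$F^\sharp_p(W;k)=\varphi(y_W(k))\,y_{\zeta^p*W}(k)^{\rm T}-\delta_{p0}I .$$

At a delay, $F_p^\sharp=0$ for $p\ge1$. The whole drift $\bar F_1$ that drives the collapse therefore comes from the deleted terms.

By contrast, $J$ decreases along the mean flow $\dot W=-\bar F^\sharp*W$. Its sublevel sets are compact in $\mathscr M(N)$, by the growth bound following (4). This flow therefore cannot approach the delays. The need to treat truncation consistently is the point of [7]. Theorems 1–3 show that neglecting it can cost the steady state itself, even when the exact inverse is an equilibrium.

## 9. Conclusion

We have determined the long-run behavior of single-channel natural gradient learning on the FIR Lie group, with a small fixed learning rate and gain control, under (A1)–(A4) and (14). The filter almost surely degenerates to a pure delay, and the performance index computed in the group does not detect it. For the cubic activation function and the resonant channels of Theorem 2, collapse is the typical outcome of the identity initialization.

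For the multichannel systems of Theorem 3, any compact neighborhood of the solution in $\mathscr M(N)$ is abandoned for good once $\eta$ is small. In these cases, steady-state covariances and on-line superefficiency [13] can only describe a transient phase. Near a locally stable solution this phase may be very long; we have bounded its duration only from above.

We have not proved almost sure collapse for $n\ge2$. The long-run behavior of multichannel systems outside (19), and of finite-alphabet sources outside Theorem 2, also remains open.

## Appendix A. Proof of Lemma 1

The function $f$ is bounded and uniformly continuous on the relevant compact set. Source values before time $k-T$ change $x(k),\dots,x(k-2N)$ by at most $C\sum_{p>T-2N}\|H_p\|$. We can therefore choose $T$ so that, for all $W$ and all pasts,

$$\big|E[f(W;k)\mid\mathscr F_{k-T}]-\bar f(W)\big|\le\varepsilon/4 .$$

For $k\ge T$ put

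$$D_k=f(W^{k-T};k)-E[f(W^{k-T};k)\mid\mathscr F_{k-T}],$$

and put $D_k=0$ for $k<T$. If $k\geq T$ and no rescaling occurs between $k-T$ and $k$, then $\|W^k-W^{k-T}\|\le C\eta T$. For small $\eta$ this gives

$$|f(W^k;k)-\bar f(W^k)-D_k|\le\varepsilon/2 .$$

At most $T(2+C\eta u)$ indices $k<u$ are not of this kind. Hence, for small $\eta$ and some constant $C_0$,

$$\Big|\sum_{k<u}\big(f(W^k;k)-\bar f(W^k)\big)\Big|\le\Big|\sum_{k<u}D_k\Big|+\tfrac34\varepsilon u+C_0 .$$

The variable $D_k$ is $\mathscr F_{k+1}$-measurable and $E[D_k\mid\mathscr F_{k-T}]=0$. Along each residue class modulo $T+1$, the $D_k$ are thus martingale differences, bounded by some constant $D$. Let $S_l$ be their partial sums along one class.

For every real $\vartheta$, the process $\exp(\vartheta S_l-\vartheta^2D^2l/2)$ is a supermartingale. The maximal inequality with $\vartheta=\pm2\varepsilon'/D^2$ gives

$$P\big(|S_l|>\varepsilon'l+\lambda'\text{ for some }l\big)\le2e^{-2\varepsilon'\lambda'/D^2}.$$

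For $\lambda\ge C_0$, take $\varepsilon'=\varepsilon/(4T+4)$ and $\lambda'=(\lambda-C_0)/(T+1)$, and sum over the $T+1$ classes. Smaller values of $\lambda$ are covered by enlarging $C$. □
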